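# Delayed Feedback against Constrained Adversaries: A Game-Independent Additive Price

Claude

*Autonomous unpublished manuscript*

## Abstract

We study full-information online learning with delayed feedback when the adversary draws each outcome from a distribution that it picks from a known convex family $\mathcal P$. The adversary may be oblivious, with arbitrary fixed delays, or adaptive, with in-order feedback. For every game with finitely many outcomes, losses in $[0,1]$ and any comparator class, we prove that a total delay of $\mathcal T$ raises the minimax expected regret by at most $12\sqrt{\kappa\mathcal T}$, where $\kappa$ is the $\chi^2$-diameter of $\mathcal P$. The non-delayed minimax regret, taken against adaptive adversaries, enters with coefficient exactly one. The added term depends on neither the loss nor the comparator class.

For every family and every constant delay $\tau$, we also determine the largest per-round price of delay over all games, up to a constant factor and an additive $1/\sqrt{\tau+1}$. This gives a dichotomy for games played on finite partitions of a general outcome space. If $\mathcal P$ is uniformly absolutely continuous, every delay sublinear in the horizon has a sublinear price in all games at once. Otherwise, some constant delay has a linear worst-case price. The results are information-theoretic: our forecaster is not computationally efficient in general.

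## 1 Introduction

An asynchronous learner has to act while some of its data are still in transit. How much does this cost, compared with solving the same problem without delays?

The answer is understood at two extremes (Joulani, György, and Szepesvári 2013). On independent, identically distributed data, delays add a term to the regret. Against an unrestricted adversary they multiply it: with delay $\tau$, the optimal regret over $n$ rounds is $\tau+1$ times the optimal non-delayed regret over $n/(\tau+1)$ rounds (Weinberger and Ordentlich 2002). In the second case, a richer model pays more for the same delay. Much of online learning takes place between these extremes, where an adversary steers the data but cannot remove all of their randomness.

Joulani, György, and Szepesvári (2016) isolated the penalty of delay for a given algorithm. Their reduction, SOLID, passes feedback to a non-delayed learner in order of arrival. Its regret *equals* that learner's regret on the reordered losses plus a prediction drift. The identity holds because the benchmark ignores the order of the losses. The drift, however, belongs to the learner, and the usual bounds on it grow with the complexity of the problem.

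We use the same invariance to bound the penalty for the *problem*. We let the optimal non-delayed strategy run ahead of the data on fictitious outcomes, and exchange these for real ones as feedback arrives. The only learner exposed to delay is then a simple one that keeps the stock of fictitious outcomes small. Its task is the same in every game, and so is the resulting penalty.

Section 2 defines the model, and Section 3 describes the results and earlier work. Section 4 gives the reduction, and Section 5 derives regret bounds from it. Section 6 proves the lower bounds and the dichotomy. Section 7 lists the remaining questions.

### 1.1 Notation and definitions

Except in Section 6.1, the outcome space $\mathcal Z$ is finite. We regard distributions, loss functions and multisets on $\mathcal Z$ as vectors in $\mathbb R^{\mathcal Z}$, with the standard inner product and unit vectors $e_z$. We write $|v|=\sum_z|v(z)|$. The positive part $v^+$ and the projection $\operatorname{clip}(v)$ onto $[0,1]$ act coordinatewise. The sum $c_i+\dots+c_j$ is written $c_{i:j}$, and empty sums are zero. We use the convention $0/0=0$.

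Let $\mathcal P$ be a non-empty, closed, convex set of distributions on $\mathcal Z$. Its **$\chi^2$-diameter** and its **$k$-width** are

$$
\kappa=\min_{\nu}\max_{P,P'\in\mathcal P}\sum_z\frac{(P(z)-P'(z))^2}{\nu(z)},
\qquad
W_k=\max_{P_i,P_i'\in\mathcal P}\ \sum_z\Big(\sum_{i=1}^k(P_i(z)-P_i'(z))^2\Big)^{1/2},
\tag{1}
$$

where $\nu$ ranges over all distributions on $\mathcal Z$. Lemma 5 in Appendix A shows that $\kappa=\sup_kW_k^2/k=\lim_kW_k^2/k$.

## 2 Problem setting

We identify a prediction with its vector of losses. A **game** is a pair $(\mathcal A,\Phi)$. The prediction set $\mathcal A\subset[0,1]^{\mathcal Z}$ is non-empty, compact and convex. Convexity only expresses that the forecaster may randomize, so the underlying loss function is arbitrary. The benchmark $\Phi$ is a function of multisets $S\in\mathbb N^{\mathcal Z}$ that satisfies

$$
0\le\Phi(S+e_z)-\Phi(S)\le1\qquad\text{for all }S,z.
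\tag{2}
$$

The standard example is $\Phi(S)=\inf_{f\in F}\langle f,S\rangle$, the loss of the best member of a class $F\subset[0,1]^{\mathcal Z}$ in hindsight. The regret is

$$
R_n=\sum_{t=1}^na_t(z_t)-\Phi\Big(\sum_{t=1}^ne_{z_t}\Big).
$$

> The forecaster knows the game, the family $\mathcal P$ and the horizon $n$. Delays $\tau_1,\dots,\tau_n$ are fixed in advance.
>
> **In each round** $t=1,\dots,n$:
> 1. The forecaster picks $a_t\in\mathcal A$ and is charged $a_t(z_t)$.
> 2. It receives the pairs $(i,z_i)$ with $i+\tau_i=t$, in increasing order of $i$.

*Figure 1: Delayed feedback against a constrained adversary.*

Truncating the delays if necessary, we assume $t+\tau_t\le n$. We write $\mathcal T=\sum_t\tau_t$. "Constant delay $\tau$" means $\tau_t=\min(\tau,n-t)$.

We adopt the arrival-order notation of Joulani, György, and Szepesvári (2016). The $s$-th feedback to arrive comes from round $\rho(s)$, and a tilde denotes this order, as in $\tilde z_s=z_{\rho(s)}$ and $\tilde a_s=a_{\rho(s)}$. The update delay $\tilde\tau_s$ is defined so that $\tilde a_s$ is chosen after exactly $s-1-\tilde\tau_s$ feedbacks. Counting the outstanding feedbacks at the start of each round gives $\sum_s\tilde\tau_s=\mathcal T$.

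Each random number that the forecaster draws is independent of everything it has received or drawn before. Let $\mathcal F_{s-1}$ be generated by $\tilde z_1,\dots,\tilde z_{s-1}$ and the random numbers drawn before $\tilde z_s$ is received.

**Definition 1** (Constrained adversary). *An adversary is $\mathcal P$-constrained if, for every $s$, the conditional law of $\tilde z_s$ given $\mathcal F_{s-1}$ belongs to $\mathcal P$.*

When feedback arrives in order, this is the usual adaptive adversary, which picks the next distribution after seeing the past. For arbitrary delays, the definition includes every oblivious adversary, which fixes $P_1,\dots,P_n\in\mathcal P$ and draws $z_t\sim P_t$ independently. Adaptively chosen or outcome-dependent delays bounded by a known $\tau$ reduce to constant delay: the forecaster holds each feedback until it is $\tau$ rounds old. In all cases, the forecaster observes only the outcomes and never their distributions.

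Let $V_n^{\tau}$ be the minimax value of $\mathbb E R_n$ against $\mathcal P$-constrained adversaries for a given delay sequence. Let $V_n^0$ be this value without delays. We call $V_n^\tau-V_n^0$ the **price of delay**.

## 3 Contributions and related work

**An additive law.** Our main result (Theorem 2) is that, for every game and every delay sequence,

$$
V_n^0\ \le\ V_n^\tau\ \le\ V_n^0+12\sqrt{\kappa\mathcal T}.
\tag{3}
$$

A single forecaster that does not know the delays achieves $V_n^0+9\sqrt{\kappa(n+\mathcal T)}$. The diameter $\kappa$ is often independent of the size of $\mathcal Z$:

- If outcomes are $\sigma$-smooth, meaning $P\le\nu/\sigma$ for a known distribution $\nu$, then $\kappa\le2/\sigma$.
- If outcomes consist of a $\sigma$-smooth input and an arbitrary label with $K$ possible values, then $\kappa\le2K/\sigma$.
- If arbitrary data pass through a fixed $\varepsilon$-locally private channel, then $\kappa\le(e^\varepsilon-1)^2$. To see this, take $\nu$ proportional to the coordinatewise minimum of the channel's output laws.

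By (3), delay leaves even the leading constant of the minimax regret unchanged whenever $\sqrt{\kappa\mathcal T}=o(V_n^0)$. We do not need to know $V_n^0$ to conclude this. The bound is also informative when the model grows with the horizon and $V_n^0$ is of order $n$, a regime in which constant-factor comparisons can be vacuous.

**The worst-case price for every family.** For constant delay $\tau$, let $\Pi_{n,\tau}(\mathcal P)$ be the supremum of the price over all games. For $n=k(\tau+1)$, Theorems 3 and 4 give

$$
\frac{W_k}{18k}-\frac1{\sqrt{\tau+1}}\ \le\ \frac{\Pi_{n,\tau}(\mathcal P)}{n}\ \le\ \frac{24\,W_k}{k}.
\tag{4}
$$

Moreover, $\kappa$ is the right coefficient in (3) for each individual family, up to a universal constant (Corollary 1).

**A dichotomy.** On general outcome spaces, Theorem 5 identifies exactly the families for which sublinear delays have a sublinear price in all finite-partition games at once.

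**Earlier work on delays.** The reductions of Weinberger and Ordentlich (2002) and Joulani, György, and Szepesvári (2013) apply to general adversarial games, but pay for several copies of the non-delayed learner. Drift-based analyses of convex problems (Quanrud and Khashabi 2015; Joulani, György, and Szepesvári 2016; Ryabchenko, Attias, and Roy 2026) have delay terms that scale with the geometry of the problem. For $N$ experts, this approach gives $O(\sqrt{(n+\mathcal T)\ln N})$. On $\sigma$-smooth outcomes, (3) gives $\sqrt{(n\ln N)/2}+12\sqrt{2\mathcal T/\sigma}$.

Additive delay terms are known for several bandit problems. In adversarial bandits they retain the logarithm of the number of comparators (Zimmert and Seldin 2020; Levy et al. 2025). Schlisselberg, Zhang, and Mansour (2026) obtain dimension-free delay terms for stochastic linear bandits with loss-independent delays. These results bound the regret of particular algorithms, and do not compare the two minimax values with coefficient one.

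**Earlier work on constrained adversaries.** The non-delayed model goes back to Rakhlin, Sridharan, and Tewari (2011), and its smoothed version was developed by Haghtalab, Roughgarden, and Shetty (2024). Blanchard, Shetty, and Rakhlin (2026) show that uniform absolute continuity, which they call generalized smoothness, characterizes the families against which all VC classes are learnable. Theorem 5 shows that the same condition governs tolerance to delay.

**Borrowed techniques.** Fictitious samples appear in random playout (Rakhlin, Shamir, and Sridharan 2012), and Haghtalab et al. (2022) use a Poisson number of them in smoothed learning. Our exchange lemma is modeled on the soft local times of Popov and Teixeira (2015), which compare the sets of points visited by two processes through a common Poisson process. The fixed-point step is a form of defensive forecasting (Vovk, Takemura, and Shafer 2005). Section 5 uses the SOLID decomposition, step sizes based on counts of outstanding feedback (Zimmert and Seldin 2020), and per-coordinate AdaGrad (McMahan and Streeter 2010; Duchi, Hazan, and Singer 2011).

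## 4 Game-independent reduction

We start from the value function of the non-delayed game. Let $H(Q)=\min_{a\in\mathcal A}\langle a,Q\rangle\in[0,1]$, and define

$$
U(S)=
\begin{cases}
-\Phi(S)-(|S|-n), & |S|\ge n,\\[2pt]
\max_{Q\in\mathcal P}\big\{H(Q)+\sum_zQ(z)\,U(S+e_z)\big\}, & |S|<n.
\end{cases}
\tag{5}
$$

The first line extends the usual terminal value to multisets with more than $n$ outcomes. The following facts are proved in Appendix B.

**Lemma 1.** *For every delay sequence, $U(0)=V_n^0\le V_n^\tau$. For all $S$, $z$ and $Q\in\mathcal P$,*

$$
-2\le U(S+e_z)-U(S)\le1,
\qquad
H(Q)+\sum_{z'}Q(z')\,U(S+e_{z'})\le U(S).
$$

The forecaster keeps the multiset $S$ of received outcomes and a **stock** $I\in[0,\infty)^{\mathcal Z}$ of fictitious ones. Let $N_I$ have independent Poisson coordinates with means $I(z)$, and set

$$
\Psi(S,I)=\mathbb E\,U(S+N_I).
$$

Since $U$ grows at most linearly, we may differentiate the Poisson series term by term. The gradient with respect to $I$ is

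$$
\nabla\Psi(S,I)(z)=\Psi(S+e_z,I)-\Psi(S,I).
\tag{6}
$$

Averaging Lemma 1 over $N_I$ gives

$$
-2\le\nabla\Psi(S,I)(z)\le1,
\qquad
\langle\nabla\Psi(S,I),Q\rangle\le-H(Q)\quad\text{for all }Q\in\mathcal P.
\tag{7}
$$

Ordinarily, an outcome drawn from $P$ is only guaranteed to lower the potential by $H(P)$. The next lemma lets us claim the decrease $H(Q)$ for any $Q\in\mathcal P$ that we choose. We add stock according to $Q$, remove it according to $P$, and pay for the shortfall.

**Lemma 2** (Exchange). *Fix $S$, $I$ and $P,Q\in\mathcal P$. Let $z\sim P$, let $\xi$ be an independent exponential variable with mean one, and put $I'=(I-\xi(P-Q))^+$. Then*

$$
\mathbb E\,\Psi(S+e_z,I')\le\Psi(S,I)-H(Q)+\mathbb E|I'|-|I|.
$$

*Proof.* For $u\ge0$, define

$$
m_u=(u(P-Q)-I)^+,\qquad I_u=I-u(P-Q)+m_u,\qquad\psi(u)=\Psi(S,I_u).
$$

Then $I'=I_\xi$. Each coordinate of $m_u$ is piecewise linear and non-decreasing, and $m_0=0$. The coordinates of $P-Q$ sum to zero, so $|m_u|=|I_u|-|I|$.

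Write $\nabla=\nabla\Psi(S,I_u)$. By (6) and (7), for all but finitely many $u$,

$$
\begin{aligned}
\psi'(u)&=\langle\nabla,Q\rangle-\langle\nabla,P\rangle+\langle\nabla,m_u'\rangle\\
&\le-H(Q)-\sum_zP(z)\Psi(S+e_z,I_u)+\psi(u)+\frac{d}{du}|m_u|.
\end{aligned}
$$

Rearranging and integrating against $e^{-u}\,du$,

$$
\mathbb E\,\Psi(S+e_z,I')\le-H(Q)+\int_0^\infty e^{-u}\big(\psi(u)-\psi'(u)\big)\,du+\int_0^\infty e^{-u}\frac{d}{du}|m_u|\,du.
$$

Both $\psi$ and $|m_u|$ are Lipschitz in $u$. Integration by parts shows that the first integral is $\psi(0)=\Psi(S,I)$ and the second is $\mathbb E|m_\xi|=\mathbb E|I'|-|I|$. □

Two obstacles remain: the forecaster does not know the law of the outcome, and the stock must stay small. Algorithm 1 replaces the unknown law by a least favorable one. It controls the stock with an auxiliary learner, called PRICE, which posts a vector $\lambda_t\in[0,1]^{\mathcal Z}$ in each round.

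> **Algorithm 1** STOCK
>
> Set $S\leftarrow0$ and $I\leftarrow0$.
>
> **To predict in round $t$:**
> 1. Get $\lambda_t$ from PRICE.
> 2. Find a saddle point $(a_t,Q_t)$ of $\min_{a\in\mathcal A}\max_{Q\in\mathcal P}\langle a+3\lambda_t,Q\rangle$, and predict $a_t$.
>
> **When $(t,z_t)$ arrives:**
>
> 3. Define $g_P(z)=a_t(z)+\mathbb E_\xi\,\Psi\big(S+e_z,(I-\xi(P-Q_t))^+\big)$. Find $P_t\in\mathcal P$ such that
> $$\langle g_{P_t},P\rangle\le\langle g_{P_t},P_t\rangle\qquad\text{for all }P\in\mathcal P.\tag{8}$$
> 4. Draw a fresh exponential variable $\xi_t$ with mean one. Send $v_t=\xi_t(P_t-Q_t)$ to PRICE.
> 5. Set $I\leftarrow(I-v_t)^+$ and $S\leftarrow S+e_{z_t}$.

The saddle point exists by the minimax theorem. By (7), the map $P\mapsto g_P$ is continuous. Brouwer's theorem therefore gives a point $P_t\in\mathcal P$ that equals the Euclidean projection of $P_t+g_{P_t}$ onto $\mathcal P$, and such a point satisfies (8). Both solution sets have closed graphs and non-empty compact values, so we can fix measurable selections. Note that $P_t$ is computed without using $z_t$.

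**Definition 2** (Pricing regret). *The pricing regret is*

$$
R_n^{\text{PRICE}}=\sum_z\max_{0\le j\le n}\tilde v_{1:j}(z)-\sum_{s=1}^n\langle\tilde\lambda_s,\tilde v_s\rangle.
$$

Thus PRICE maximizes linear gains on a cube. In each coordinate, it competes with the comparators that switch once from $1$ to $0$.

**Theorem 1.** *For every game, delay sequence, $\mathcal P$-constrained adversary and learner* PRICE, *the forecaster* STOCK *satisfies*

$$
\mathbb ER_n\le V_n^0+3\,\mathbb ER_n^{\text{PRICE}}.
$$

*Proof.* Let $(S_s,I_s)$ be the state after $s$ feedbacks, and write $\Psi_s=\Psi(S_s,I_s)$. Let $\mathbb E_s$ denote expectation given $\mathcal F_{s-1}$. Under this conditioning, $\tilde a_s,\tilde\lambda_s,\tilde Q_s,\tilde P_s$ are fixed, the law of $\tilde z_s$ lies in $\mathcal P$, and $\tilde\xi_s$ is independent of $\tilde z_s$. Applying (8) and then Lemma 2,

$$
\begin{aligned}
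\mathbb E_s[\tilde a_s(\tilde z_s)+\Psi_s]
&\le\langle g_{\tilde P_s},\tilde P_s\rangle\\
&\le\Psi_{s-1}+\langle\tilde a_s,\tilde P_s\rangle-H(\tilde Q_s)+\mathbb E_s|I_s|-|I_{s-1}|.
\end{aligned}
$$

The saddle-point property gives $\langle\tilde a_s,\tilde Q_s\rangle=H(\tilde Q_s)$ and $\langle\tilde a_s+3\tilde\lambda_s,\tilde P_s-\tilde Q_s\rangle\le0$. Since $\mathbb E_s\tilde v_s=\tilde P_s-\tilde Q_s$, we obtain

$$
\mathbb E_s[\tilde a_s(\tilde z_s)+\Psi_s-\Psi_{s-1}]
\le\mathbb E_s\big[|I_s|-|I_{s-1}|-3\langle\tilde\lambda_s,\tilde v_s\rangle\big].
\tag{9}
$$

We have $\Psi_0=V_n^0$. Also $|S_n|=n$, so (7) gives $\Psi_n\ge-\Phi(S_n)-2|I_n|$. Summing (9) yields

$$
\mathbb ER_n\le V_n^0+3\,\mathbb E\Big[|I_n|-\sum_s\langle\tilde\lambda_s,\tilde v_s\rangle\Big].
$$

Finally, unrolling $I_s=(I_{s-1}-\tilde v_s)^+$ gives

$$
I_n(z)=\max_{0\le j\le n}\tilde v_{1:j}(z)-\tilde v_{1:n}(z).
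$$

The coordinates of each $\tilde v_s$ sum to zero, so $|I_n|=\sum_z\max_j\tilde v_{1:j}(z)$. □

**Remark 1** (Known delays). A forecaster that knows the delays can bypass PRICE whenever $\tilde\tau_s=0$. In such a round, the state $(S_{s-1},I_{s-1})$ is available at prediction time. The forecaster plays the prediction $a$ that minimizes

$$
\max_{Q\in\mathcal P}\langle a+\nabla\Psi(S_{s-1},I_{s-1}),Q\rangle.
$$

This minimum is non-positive, by the minimax theorem and (7). When the feedback arrives, only $S$ is updated. Then (9) holds with $\tilde v_s=0$, so Theorem 1 remains valid with the pricing regret taken over the other rounds.

## 5 Regret of the pricing algorithms

The game influences which vectors $v_t$ PRICE receives. Each of them, however, is an exponential multiple of a difference of two members of $\mathcal P$, and the bounds below use nothing else.

**Theorem 2** (Additive price of delay). *Consider any game and any family $\mathcal P$ as in Section 2.*

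*(i) There is a forecaster that does not know the delays and that guarantees, for every delay sequence and every $\mathcal P$-constrained adversary,*

$$
\mathbb ER_n\le V_n^0+9\sqrt{\kappa(n+\mathcal T)}.
$$

*(ii) For every delay sequence, $0\le V_n^\tau-V_n^0\le12\sqrt{\kappa\mathcal T}$.*

*Proof.* If $\kappa=0$, then all $v_t$ vanish and Theorem 1 suffices. Otherwise, let $\nu$ attain the minimum in (1). The vectors $v_t$ vanish wherever $\nu$ does, so we discard those coordinates. With $\|v\|_*^2=\sum_zv(z)^2/\nu(z)$, we have $\|v_t\|_*\le\xi_t\sqrt\kappa$.

Let $o_j=\#\{s>j:s-\tilde\tau_s\le j\}$. This is the number of predictions still awaiting feedback just after the $j$-th feedback is received, so the forecaster observes it. Moreover, $o_{1:n}=\mathcal T$. Define

$$
\eta_j=\frac1{\sqrt{2\kappa(j+o_{1:j})}},\qquad
w_1=0,\qquad
w_{j+1}(z)=\operatorname{clip}\Big(w_j(z)+\eta_j\frac{\tilde v_j(z)}{\nu(z)}\Big).
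$$

PRICE posts its latest iterate, so $\tilde\lambda_s=w_{s-\tilde\tau_s}$. As in the SOLID identity, its regret splits into a non-delayed term and a drift:

$$
R_n^{\text{PRICE}}
=\Big(\sum_z\max_j\tilde v_{1:j}(z)-\sum_s\langle w_s,\tilde v_s\rangle\Big)
+\sum_s\langle w_s-w_{s-\tilde\tau_s},\tilde v_s\rangle.
$$

We bound the first term by applying Lemma 3 (Appendix A) to each coordinate, with step sizes $\eta_j/\nu(z)$. For the second, we use $|w_{j+1}(z)-w_j(z)|\le\eta_j|\tilde v_j(z)|/\nu(z)$ and the Cauchy–Schwarz inequality. This gives

$$
R_n^{\text{PRICE}}
\le\frac1{\eta_n}+\frac12\sum_j\eta_j\|\tilde v_j\|_*^2
+\sum_s\sum_{j=s-\tilde\tau_s}^{s-1}\eta_j\|\tilde v_j\|_*\|\tilde v_s\|_*.
$$

The step sizes are deterministic, $\mathbb E\tilde\xi_j^2=2$, and $\mathbb E\tilde\xi_j\tilde\xi_s=1$ for $j\ne s$. By Lemma 4,

$$
\mathbb ER_n^{\text{PRICE}}
\le\frac1{\eta_n}+\kappa\sum_j\eta_j(1+o_j)
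\le2\sqrt{2\kappa(n+\mathcal T)}.
$$

Theorem 1 now proves (i), since $6\sqrt2<9$.

For (ii), use Remark 1 and run the same learner only on the rounds with $\tilde\tau_s\ge1$. There are at most $\mathcal T$ such rounds, and their update delays within this subsequence sum to at most $\mathcal T$. Hence $2\mathcal T$ replaces $n+\mathcal T$, which gives the constant $12$. The lower bound is part of Lemma 1. □

The forecaster in (i) changes its prediction only when it processes feedback. Suppose that it receives the data in $k$ equal batches. Then $n+\mathcal T\le n^2/k$, so in every game, $k$ distinct predictions suffice for regret $V_n^0+9n\sqrt{\kappa/k}$.

When the distributions in $\mathcal P$ have heavy-tailed density ratios, $\kappa$ may be very large. Per-coordinate adaptive step sizes replace it by the width, which always satisfies $W_k\le\sqrt{k\kappa}$.

**Theorem 3.** *Suppose that all delays are at most a known $\tau$, and let $k=\lceil n/(\tau+1)\rceil$. For every game, there is a forecaster that guarantees, against every $\mathcal P$-constrained adversary,*

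$$
\mathbb ER_n\le V_n^0+24(\tau+1)W_k.
$$

*Proof.* Let PRICE consist of $\tau+1$ copies of a non-delayed learner, used cyclically as in Weinberger and Ordentlich (2002). Each copy receives its feedback before it is used again. A prefix of the overall arrival order restricts to a prefix for each copy. Therefore $R_n^{\text{PRICE}}$ is at most the sum of the pricing regrets of the copies.

Fix a copy, and denote its inputs by $v_i=\xi_id_i$ for $i\le m$, where $m\le k$ and $d_i\in\mathcal P-\mathcal P$. In coordinate $z$, it uses the update of Lemma 3 with step size $(\sum_{i\le j}v_i(z)^2)^{-1/2}$, and stays idle while this sum is zero. By Lemmas 3 and 4, its pricing regret is at most

$$
2\sum_z\Big(\sum_{i=1}^m\xi_i^2d_i(z)^2\Big)^{1/2}\le2W_N,
\qquad N=\sum_{i=1}^m\lceil\xi_i^2\rceil.
$$

The inequality follows by repeating each $d_i$ exactly $\lceil\xi_i^2\rceil$ times in (1). By Lemma 5, $W_N\le(N/k+1)W_k$. Since $\mathbb EN\le3k$, each copy has expected pricing regret at most $8W_k$. Theorem 1 completes the proof. □

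## 6 Lower bounds and the worst-case price

We now construct, for every family, a game that is easy without delays and hard with them. Only ordinary regret against finitely many experts is needed.

**Theorem 4.** *Let the delay be a constant $\tau$, and let $n=k(\tau+1)$. For every $\mathcal P$, there is a finite class $F\subset[0,1]^{\mathcal Z}$ such that the game with $\mathcal A=\operatorname{conv}F$ and $\Phi(S)=\min_{f\in F}\langle f,S\rangle$ satisfies*

$$
V_n^\tau\ge\frac{(\tau+1)W_k}{18},
\qquad
V_n^0\le\sqrt{n\min(k,\#\mathcal Z)}.
$$

*Proof.* Let $P_i,P_i'$, for $i\le k$, attain $W_k$. Put $d_i=P_i-P_i'$, and let $\bar Q$ be the average of these $2k$ distributions.

Split the rounds into $k$ consecutive blocks of length $\tau+1$. For each block $b$, independently draw a uniform index $i_b\le k$ and a uniform sign $\epsilon_b$. The outcomes in block $b$ are drawn independently from

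$$
P^{(b)}=\tfrac12(P_{i_b}+P'_{i_b})+\tfrac12\epsilon_bd_{i_b}\in\{P_{i_b},P'_{i_b}\}.
$$

This adversary is $\mathcal P$-constrained because $\mathcal P$ is convex. Let $J=\sum_b(P^{(b)}-\bar Q)$.

For $E\subset\mathcal Z$, define

$$
f_E(z)=\tfrac12\big(1+\bar Q(E)-\mathbb I\{z\in E\}\big)\in[0,1],
$$

so that $\langle f_E,\bar Q\rangle=1/2$. Let $F$ contain $f_{\{J>0\}}$ for every possible value of $J$.

*Without delays.* The vector $J$ is determined by a multiset of $k$ choices among $2k$ distributions. Hence $\#F\le\binom{3k}{k}\le(27/4)^k$. Also, $\#F\le2^{\#\mathcal Z}$. Exponential weights has regret at most $\sqrt{(n/2)\ln\#F}$ on every sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Since $\ln(27/4)<2$, the bound on $V_n^0$ follows.

*With delays.* In any round, the forecaster has received outcomes from earlier blocks only. Its prediction is therefore independent of the current outcome, whose law is $\bar Q$. So its expected total loss is $n/2$.

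The coordinates of $J$ sum to zero. Given the block distributions, the expert $f_{\{J>0\}}$ thus has expected total loss

$$
(\tau+1)\langle f_{\{J>0\}},k\bar Q+J\rangle=\frac n2-\frac{\tau+1}4|J|.
$$

It follows that $V_n^\tau\ge(\tau+1)\,\mathbb E|J|/4$.

Given the indices, $J(z)$ is a constant plus the symmetric variable $\frac12\sum_b\epsilon_bd_{i_b}(z)$. Adding a constant to a symmetric variable cannot decrease its expected absolute value. Khintchine's inequality with the optimal constant $1/\sqrt2$ (Szarek 1976) therefore gives

$$
\mathbb E|J(z)|\ge\frac1{2\sqrt2}\,\mathbb E\Big(\sum_bd_{i_b}(z)^2\Big)^{1/2}.
$$

Let $B=\{i_1,\dots,i_k\}$. Then

$$
\Big(\sum_bd_{i_b}(z)^2\Big)^{1/2}
\ge\Big(\sum_{i\in B}d_i(z)^2\Big)^{1/2}
\ge\frac{\sum_{i\in B}d_i(z)^2}{\big(\sum_{i\le k}d_i(z)^2\big)^{1/2}}.
$$

Each index belongs to $B$ with probability at least $1-1/e$. Summing over $z$ gives $\mathbb E|J|\ge(1-1/e)W_k/(2\sqrt2)$. The claim follows from $(1-1/e)/(8\sqrt2)>1/18$. □

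Theorems 3 and 4 prove (4). Combining Theorems 2 and 4 with $W_k/\sqrt k\to\sqrt\kappa$ gives the following.

**Corollary 1.** *Fix a family $\mathcal P$ on a finite space, with $\kappa>0$. For all sufficiently large $\tau$ and $k$ (depending on $\mathcal P$), and $n=k(\tau+1)$,*

$$
\tfrac1{20}\sqrt{\kappa\tau n}\ \le\ \Pi_{n,\tau}(\mathcal P)\ \le\ 12\sqrt{\kappa\tau n}.
$$

### 6.1 General outcome spaces

Now let $\mathcal P$ be a non-empty family of probability measures on an arbitrary measurable space. We consider games whose outcomes are the cells of a finite measurable partition $\pi$. The partition may be arbitrarily fine and may depend on $n$. Let $\mathcal P^\pi$ be the closed convex hull of the distributions that $\mathcal P$ induces on the cells, and define

$$
\Pi_{n,\tau}(\mathcal P)=\sup_\pi\Pi_{n,\tau}(\mathcal P^\pi),
\qquad
W_k(\mathcal P)=\sup_\pi W_k(\mathcal P^\pi).
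$$

Inequality (4) does not involve the number of outcomes, so it continues to hold.

The family is **uniformly absolutely continuous** if there are a probability measure $\nu$ and a non-decreasing function $\omega$, with $\omega(x)\to0$ as $x\to0$, such that $P(A)\le\omega(\nu(A))$ for all $P\in\mathcal P$ and all measurable $A$.

**Theorem 5** (Dichotomy).

*(i) If $\mathcal P$ is uniformly absolutely continuous, then $\Pi_{n,\tau(n)}(\mathcal P)=o(n)$ whenever $\tau(n)=o(n)$.*

*(ii) Otherwise, there are $c>0$ and $\tau_0$ such that $\Pi_{n,\tau}(\mathcal P)\ge cn$ for every $\tau\ge\tau_0$ and every multiple $n$ of $\tau+1$.*

The proof is in Appendix B. We close with two quantitative examples.

**Smoothed adversaries.** Let $\nu$ be non-atomic, let $1/\sigma=m\ge2$ be an integer, and let $\mathcal P=\{P:P\le\nu/\sigma\}$. A partition into $m$ cells of equal mass induces the whole simplex. Cycling through the differences $e_i-e_{i+1}$, with indices modulo $m$, shows that this simplex has $W_k\ge\sqrt{km}$ for $k\ge m$. For such $k$ and $n=k(\tau+1)$, Theorems 2 and 4 give

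$$
\Big(\frac{\sqrt{\tau+1}}{18}-1\Big)\sqrt{n/\sigma}\ \le\ \Pi_{n,\tau}(\mathcal P)\ \le\ 12\sqrt{2\tau n/\sigma}.
$$

So the worst-case price is $\Theta(\sqrt{\tau n/\sigma})$ once $\tau$ exceeds a universal constant.

**Heavy-tailed densities.** Suppose that all densities have norm at most $C$ in $L^p(\nu)$, where $1<p\le2$. Passing to a partition does not increase these norms. Bounding the Euclidean norm in (1) by the $p$-norm and applying Jensen's inequality gives $W_k\le2Ck^{1/p}$. For $1\le\tau\le n$, the price is then $O(Cn(\tau/n)^{1-1/p})$, even if $\kappa$ is unbounded over partitions.

## 7 Conclusion and future work

Against a known family of distributions, the price of delay in any bounded full-information game with a benchmark satisfying (2) is controlled by the family and the delays alone. The reduction preserves the non-delayed minimax value exactly and charges all the drift to a linear problem on a cube. The widths of the family determine the worst-case price to the accuracy stated in (4).

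Several questions remain. STOCK needs the family, the non-delayed value function and a fixed-point computation. We do not know when coefficient one can be achieved efficiently, or without knowing the family. The lower bound in (4) loses $1/\sqrt{\tau+1}$ per round, so the price of short delays is not determined for every family. Finally, our bounds are worst-case over games, and a smaller price with coefficient one may hold for curved losses.

## References

Bartle, R. G.; Dunford, N.; and Schwartz, J. 1955. Weak compactness and vector measures. *Canadian Journal of Mathematics* 7:289–305.

Blanchard, M.; Shetty, A.; and Rakhlin, A. 2026. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.

Cesa-Bianchi, N., and Lugosi, G. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Duchi, J.; Hazan, E.; and Singer, Y. 2011. Adaptive subgradient methods for online learning and stochastic optimization. *Journal of Machine Learning Research* 12:2121–2159.

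Haghtalab, N.; Han, Y.; Shetty, A.; and Yang, K. 2022. Oracle-efficient online learning for smoothed adversaries. In *NeurIPS*.

Haghtalab, N.; Roughgarden, T.; and Shetty, A. 2024. Smoothed analysis with adaptive adversaries. *Journal of the ACM* 71(3).

Joulani, P.; György, A.; and Szepesvári, C. 2013. Online learning under delayed feedback. In *ICML*.

Joulani, P.; György, A.; and Szepesvári, C. 2016. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. In *AAAI*.

Levy, O.; Erez, L.; Cohen, A.; and Mansour, Y. 2025. Regret bounds for adversarial contextual bandits with general function approximation and delayed feedback. arXiv:2510.09127.

McMahan, H. B., and Streeter, M. 2010. Adaptive bound optimization for online convex optimization. In *COLT*.

Popov, S., and Teixeira, A. 2015. Soft local times and decoupling of random interlacements. *Journal of the European Mathematical Society* 17(10):2545–2593.

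Quanrud, K., and Khashabi, D. 2015. Online learning with adversarial delays. In *NIPS*.

Rakhlin, A.; Shamir, O.; and Sridharan, K. 2012. Relax and randomize: From value to algorithms. In *NIPS*.

Rakhlin, A.; Sridharan, K.; and Tewari, A. 2011. Online learning: Stochastic, constrained, and smoothed adversaries. In *NIPS*.

Ryabchenko, A.; Attias, I.; and Roy, D. M. 2026. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.

Schlisselberg, O.; Zhang, M.; and Mansour, Y. 2026. Near-optimal stochastic linear bandits with delay. arXiv:2606.16656.

Szarek, S. J. 1976. On the best constants in the Khinchin inequality. *Studia Mathematica* 58:197–208.

Vovk, V.; Takemura, A.; and Shafer, G. 2005. Defensive forecasting. In *AISTATS*.

Weinberger, M. J., and Ordentlich, E. 2002. On delayed prediction of individual sequences. *IEEE Transactions on Information Theory* 48(7):1959–1976.

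Zimmert, J., and Seldin, Y. 2020. An optimal algorithm for adversarial bandits with arbitrary delays. In *AISTATS*.

## A Technical lemmas

The first two lemmas are standard.

**Lemma 3.** *Let $v_1,\dots,v_m\in\mathbb R$, $\eta_1\ge\dots\ge\eta_m>0$, $w_1\in[0,1]$ and $w_{j+1}=\operatorname{clip}(w_j+\eta_jv_j)$. Then*

$$
\max_{0\le i\le m}v_{1:i}-\sum_{j=1}^mw_jv_j\le\frac1{\eta_m}+\frac12\sum_{j=1}^m\eta_jv_j^2.
$$

*Proof.* For $u\in\{0,1\}$, clipping does not increase the distance to $u$, so

$$
(u-w_j)v_j\le\frac{(w_j-u)^2-(w_{j+1}-u)^2}{2\eta_j}+\frac{\eta_jv_j^2}2.
$$

The squared distances lie in $[0,1]$, and $1/\eta_j$ is non-decreasing. Summation by parts therefore bounds the sum of the first terms on the right, over any interval of indices, by $1/(2\eta_m)$. Apply this with $u=1$ on $\{1,\dots,i\}$ and with $u=0$ on $\{i+1,\dots,m\}$. □

**Lemma 4.** *For $c_1,\dots,c_m\ge0$, we have $\sum_jc_j/\sqrt{c_{1:j}}\le2\sqrt{c_{1:m}}$.*

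*Proof.* The $j$-th term is at most $2(\sqrt{c_{1:j}}-\sqrt{c_{1:j-1}})$. □

**Lemma 5.** *The sequence $W_k$ is non-decreasing and subadditive. Moreover, $W_k\le\sqrt{k\kappa}$ and $W_k/\sqrt k\to\sqrt\kappa$.*

*Proof.* Monotonicity is immediate, and subadditivity follows from $\sqrt{x+y}\le\sqrt x+\sqrt y$. For any distribution $\nu$ and vectors $d_i$ supported within its support, the Cauchy–Schwarz inequality gives

$$
\sum_z\Big(\sum_id_i(z)^2\Big)^{1/2}\le\Big(\sum_i\sum_z\frac{d_i(z)^2}{\nu(z)}\Big)^{1/2}.
\tag{10}
$$

Hence $W_k\le\sqrt{k\kappa}$.

For the limit, we may assume that $\mathcal P$ is not a singleton, and discard the coordinates on which all its members agree. Let $\mathcal C$ be the convex hull of the vectors $(d(z)^2)_z$ with $d\in\mathcal P-\mathcal P$. This set is compact. Let $c^*$ maximize $\sum_z\sqrt{c(z)}$ over $\mathcal C$, and call the maximum $M$.

Write $c^*$ as a finite convex combination and round its weights to multiples of $1/k$. This shows that $\liminf_kW_k/\sqrt k\ge M$.

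Every coordinate of $c^*$ is positive, because the square root has infinite slope at zero. First-order optimality then gives

$$
\sum_z\frac{d(z)^2}{\sqrt{c^*(z)}}\le M\qquad\text{for all }d\in\mathcal P-\mathcal P.
$$

Taking $\nu=\sqrt{c^*}/M$ in (1) yields $\kappa\le M^2$. □

## B Missing proofs

*Proof of Lemma 1.* For $|S|\ge n$, condition (2) gives $U(S+e_z)-U(S)\in[-2,-1]$. Together with $H\le1$, this proves both displayed claims for such $S$. For $|S|<n$, the second claim follows from the definition (5).

For the first claim, we show that

$$
|U(S+e_z)-U(S+e_{z'})|\le1\qquad\text{for all }S,z,z'.
\tag{11}
$$

For $|S|\ge n-1$, this follows from (2). For smaller $S$, use backward induction on $|S|$. Both values are maxima of the form (5), and for each $Q$ the two objectives differ by at most one, by the induction hypothesis applied to the multisets $S+e_y$.

Now let $|S|<n$, and let $Q_S$ attain the maximum in (5). Then

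$$
U(S+e_z)-U(S)=-H(Q_S)+\sum_yQ_S(y)\big(U(S+e_z)-U(S+e_y)\big).
$$

By (11) and $0\le H\le1$, this lies in $[-2,1]$.

It remains to identify the value. Let $S_s=\sum_{j\le s}e_{\tilde z_j}$, and consider the adversary that draws $\tilde z_s$ from $Q_{S_{s-1}}$. Under any delays, $\tilde a_s$ is $\mathcal F_{s-1}$-measurable, so

$$
\mathbb E[\tilde a_s(\tilde z_s)+U(S_s)\mid\mathcal F_{s-1}]\ge U(S_{s-1}).
$$

Summing gives $\mathbb ER_n\ge U(0)$. Conversely, without delays, the minimax theorem provides in each state $S$ with $|S|<n$ a prediction $a$ such that

$$
\sum_zQ(z)\big(a(z)+U(S+e_z)\big)\le U(S)\qquad\text{for all }Q\in\mathcal P.
$$

Playing these predictions guarantees $\mathbb ER_n\le U(0)$. □

*Proof of Theorem 5.* (i) Fix a partition $\pi$ and a number $L\ge1$. The inequality $P(A)\le\omega(\nu(A))$ holds for every $P\in\mathcal P^\pi$ and every union $A$ of cells. The cells with $P(z)>L\nu(z)$ have total $\nu$-mass at most $1/L$. Hence the truncation $p=\min(P,L\nu)$ satisfies $|P-p|\le\omega(1/L)$.

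Any two such truncations satisfy $\sum_z(p(z)-p'(z))^2/\nu(z)\le2L$. The triangle inequality and (10) give, uniformly over partitions,

$$
W_k\le\sqrt{2Lk}+2k\,\omega(1/L).
$$

Taking $L=\sqrt k$ shows that $W_k/k\to0$.

If $\tau(n)=o(n)$, then $k=\lceil n/(\tau(n)+1)\rceil\to\infty$, and eventually $k(\tau(n)+1)\le2n$. Theorem 3 gives $\Pi_{n,\tau(n)}(\mathcal P)\le48\,nW_k/k=o(n)$.

(ii) We use the following classical fact (Bartle, Dunford, and Schwartz 1955; see also Blanchard, Shetty, and Rakhlin 2026). If $\sup_{P\in\mathcal P}P(A_j)\to0$ for every sequence of measurable sets $A_j$ decreasing to the empty set, then $\mathcal P$ is uniformly absolutely continuous.

In the present case, there are thus $\varepsilon>0$ and sets $A_j\downarrow\emptyset$ with $\sup_PP(A_j)>2\varepsilon$ for all $j$. Given $j$, choose $P\in\mathcal P$ with $P(A_j)>2\varepsilon$, and then $j'>j$ with $P(A_{j'})<\varepsilon$. The set $A_j\setminus A_{j'}$ has $P$-mass greater than $\varepsilon$. Repeating this from $j'$ produces disjoint sets $B_1,B_2,\dots$ and distributions $P_i\in\mathcal P$ with $P_i(B_i)>\varepsilon$.

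Fix any $P'\in\mathcal P$. Since the sets are disjoint, we can discard finitely many of them so that $P'(B_i)\le\varepsilon/2$ for all $i$. On the partition generated by $B_1,\dots,B_k$, the differences $P_i-P'$ show that $W_k\ge k\varepsilon/2$. By (4), for $n=k(\tau+1)$,

$$
\frac{\Pi_{n,\tau}(\mathcal P)}n\ge\frac\varepsilon{36}-\frac1{\sqrt{\tau+1}}.
$$

The right-hand side is at least $\varepsilon/72$ whenever $\tau+1\ge(72/\varepsilon)^2$. □
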